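\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{The sharp step size bound of the averaged proximal reflected gradient method for globally monotone Lipschitz operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

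\begin{abstract}
Chang, Li and Yang proved that the averaged proximal reflected gradient (aPRG) method solves monotone variational inequalities when the step size satisfies $\tau L_F<1$. We determine how far this bound can be raised for operators that are monotone and $L_F$-Lipschitz on the whole space. The method converges on every solvable problem with such an operator and a proper closed convex term if and only if $\tau L_F<2/\sqrt3\approx1.1547$, and its ergodic $O(1/N)$ rate holds in this entire range. The proof compares the iterates with auxiliary points that the method never visits. We show that such points are needed by constructing a monotone problem on a polytope where aPRG cycles, although $\tau F$ is $1.13$-Lipschitz on the set formed by all evaluation points and a solution. The construction also shows that the closed-form adaptive rule of Chang, Li and Yang can fail whenever it is tuned to keep the product of the step size and the local Lipschitz estimate at $1.13$ or more.
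\end{abstract}

\section{Introduction}

This paper is concerned with the admissible step sizes of a method for the monotone variational inequality (MVI)
\begin{equation}\label{mvi}
\text{find } x^\star\in\R^q \quad\text{s.t.}\quad \ip{F(x^\star)}{x-x^\star}+g(x)-g(x^\star)\ge0\quad\forall x\in\R^q .
\end{equation}
Our standing assumptions are the following.
\begin{itemize}
\item (C1) Problem \eqref{mvi} has a nonempty solution set $\cS$.
\item (C2) The function $g:\R^q\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.
\item (C3) The operator $F:\R^q\to\R^q$ is monotone and $L_F$-Lipschitz on all of $\R^q$.
\end{itemize}
The model covers variational inequalities over a closed convex set $\mathcal C$, for which $g$ is the indicator function $\iota_{\mathcal C}$. It also covers convex-concave saddle point problems whose coupling has a Lipschitz gradient.

The method in question is the averaged proximal reflected gradient (aPRG) method of Chang, Li and Yang \cite{CLY},
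\begin{equation}\label{aprg}
x_{n+1}=\tfrac12x_n+\tfrac12\prox_{\tau g}\bigl(x_n-\tau F(2x_n-x_{n-1})\bigr).
\end{equation}

\subsection{Related methods}

Several methods solve \eqref{mvi} with one value of $F$ per iteration. They include Popov's method \cite{Popov}, the projected reflected gradient method \cite{M15}, the forward-reflected-backward method \cite{MT} and the golden ratio algorithm \cite{M20}. Scheme \eqref{aprg} is the golden ratio algorithm with averaging parameter $2$. Its convergence for $\tau L_F<1$ was proved by Alacaoglu, B\"ohm and Malitsky \cite{ABM} for $g=\iota_{\mathcal C}$, and in \cite{CLY} for general $g$. These two results need $F$ only on $\dom g$. Soe, Tam and Vetrivel \cite{STV} later found that the sharp range of the averaging parameter is $(1,3)$; at the value $2$ their step size condition is $\tau L_F<2/3$.

Sharp step sizes for \eqref{aprg} are known when $g=0$. The scheme is then the reflected gradient method, or equivalently Popov's method, with step size $\tau/2$. A planar rotation rules out $\tau L_F\ge2/\sqrt3$, and Shehu \cite{Sh1} showed that this is the exact threshold for affine $F$. For nonlinear $F$ and $g=0$, we credit the same constant to Nguyen, Trinh and Vuong \cite{NTV}. A backward step can lower a threshold of this kind. For the forward-reflected-backward method with a general resolvent, it drops from $1/\sqrt3$ to $1/2$ \cite{Sh2}. We know of no published result that goes beyond $\tau L_F=1$ for \eqref{aprg} under (C1)--(C3).

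Our analysis draws on two further lines of work. From control theory we take the multipliers of Zames and Falb \cite{ZF} and the continuation argument of Megretski and Rantzer \cite{MR}; see \cite{LRP} for the use of such tools in optimization. The second line concerns interpolation. Two-point inequalities do not characterize the finite data that come from a monotone Lipschitz operator \cite{RTBG}, and stronger conditions can be obtained by extending the data to additional points \cite{RHT}. Values of $F$ that an algorithm does not compute also appear in the last-iterate analysis of \cite{GTG}.

\subsection{Motivation and Contributions}

The results above leave the interval $1\le\tau L_F<2/\sqrt3$ undecided. They also leave open whether an adaptive rule can take steps as long as a fixed one when it sees $F$ only through the local estimates
\begin{equation}\label{Ln}
L_n=\frac{\|F(y_n)-F(y_{n-1})\|}{\|y_n-y_{n-1}\|},\qquad y_n=2x_n-x_{n-1}.
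\end{equation}
We settle the first question, and answer the second for the rules of the types used in \cite{CLY,STV}.
\begin{itemize}
\item[(i)] Under (C1)--(C3), aPRG converges whenever $\tau L_F<2/\sqrt3$. The residuals are square summable, the ergodic rate is $O(1/N)$, and the constants do not depend on the dimension (Theorem \ref{th:main}). The bound cannot be improved (Corollary \ref{cor:sharp}).
\item[(ii)] The main tool is a family of quadratic inequalities for monotone Lipschitz operators, obtained by evaluating $F$ along an auxiliary sequence and then eliminating these values (Lemma \ref{lem:aux}). This is why (C3) is imposed on the whole space.
\item[(iii)] We construct a cycle of aPRG for a monotone Lipschitz operator such that $\tau F$ is $1.13$-Lipschitz on the set formed by all the points $y_n$ and a solution (Theorem \ref{th:cycle}). Hence (i) does not follow from two-point inequalities between these points. The adaptive rules of \cite{CLY,STV} can cycle if they are tuned to keep $\tau_nL_n$ at $1.13$ or more (Corollary \ref{cor:adp}).
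\end{itemize}

\subsection{Organization}

Section \ref{sec:pre} fixes notation and collects three facts. Section \ref{sec:fixed} proves the sharp bound for a fixed step size. Section \ref{sec:adp} constructs the cycle and applies it to adaptive step sizes. Section \ref{sec:con} lists what remains open.

\section{Assumptions and Preliminaries}\label{sec:pre}

We write $\partial g$ for the convex subdifferential and $\prox_{\tau g}(x)$ for the minimizer of $\tau g+\frac12\|\cdot-x\|^2$. For $x\in\dom g$ let
\[
\Psi(x,y)=\ip{F(x)}{y-x}+g(y)-g(x).
\]
This function is convex in $y$, and $\Psi(x^\star,\cdot)\ge0$ for $x^\star\in\cS$.

\begin{fact}\label{f:prox}
The map $\prox_{\tau g}$ is nonexpansive, and $y=\prox_{\tau g}(x)$ if and only if $x-y\in\tau\partial g(y)$.
\end{fact}

\begin{fact}\label{f:ext}
Let $(y_i,f_i)$ be finitely many pairs in $\R^q\times\R^q$ with $\ip{f_i-f_j}{y_i-y_j}>0$ for $i\ne j$. Then some monotone Lipschitz operator $F$ on $\R^q$ satisfies $F(y_i)=f_i$ for all $i$.
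\end{fact}
Indeed, $y_i\mapsto y_i-\epsilon f_i$ is nonexpansive for small $\epsilon>0$. Kirszbraun's theorem extends it to a nonexpansive map $U$ on $\R^q$, and we take $F=(I-U)/\epsilon$.

We shall use Fourier series. The variable $z$ runs over the unit circle, $w=1/z$, and $\int$ denotes the mean over the circle. On $\mathbb C^q$, the symbol $\ip\cdot\cdot$ stands for the real part of the Hermitian product. Put
\[
s=|1-z|^2=2-z-w\in[0,4],\qquad s_j=|1-z^j|^2,\qquad \beta=\tfrac14|1+z|^2=1-\tfrac s4,
\]
\[
H=\frac{2(1-w)}{2-w},\qquad T=\tfrac32s\overline H=\frac{3s(1-z)}{2-z}.
\]
Since $|2-z|^2=1+2s$, direct calculation gives
\begin{gather}
\re(zH)=s\bigl(1-\tfrac34|H|^2\bigr)=\frac{s(1-s)}{1+2s},\qquad |T|^2=\frac{9s^3}{1+2s},\label{idH}\\
\overline H=1-\sum_{j\ge1}2^{-j}z^j,\qquad T=-\tfrac32w+\tfrac{15}4-\tfrac{21}8z+\tfrac34\sum_{j\ge2}2^{-j}z^j.\label{serH}
\end{gather}

A \emph{filter} is a rational function $U$ of $z$ with real coefficients and no pole on the circle. Its Fourier coefficients, defined by $U=\sum_jU_jz^j$, decay geometrically. It acts on bounded two-sided sequences by $(Uy)_n=\sum_jU_jy_{n+j}$.

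Let $\mathcal V$ be the space of sequences $(y_n)_{n\in\mathbb Z}$ in $\R^q$ with $\sum_n\|y_n-y_{n-1}\|<\infty$. This space is preserved by filters and by termwise application of a Lipschitz map. For $y\in\mathcal V$ and $z\ne1$ define
\[
\hat y(z)=\frac1{1-w}\sum_n(y_n-y_{n-1})w^n .
\]

\begin{fact}\label{f:four}
Let $y,y'\in\mathcal V$ and let $U$ be a filter. Then $\widehat{Uy}=U\hat y$, and $Uy$ is absolutely summable if $U$ vanishes at $z=1$. If $y$ and $y'$ are absolutely summable, then $\hat y=\sum_ny_nw^n$ and Parseval's identity $\sum_n\ip{y_n}{y'_n}=\int\ip{\hat y}{\hat y'}$ holds.
\end{fact}

\section{The sharp bound for a fixed step size}\label{sec:fixed}

We state the method with two starting points. The choice $y_0=x_0$ gives the algorithm of \cite{CLY}.

\medskip\hrule
\begin{algo}[aPRG]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take $\tau>0$ and $x_0,y_0\in\R^q$, and set $n=0$.
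\item[Step 1.] Compute $y_{n+1}=\prox_{\tau g}(x_n-\tau F(y_n))$ and $x_{n+1}=\frac12(x_n+y_{n+1})$.
\item[Step 2.] Increase $n$ by one and repeat Step 1.
\end{description}
\end{algo}
\hrule\medskip

Up to and including Theorem \ref{th:main}, we assume (C1)--(C3), fix a number $\ell$ with $\tau L_F\le\ell<2/\sqrt3$, and put $\nu=1-\frac34\ell^2>0$.

\subsection{Basic inequalities}

Define
\[
f_n=\tau F(y_n),\quad p_n=2(y_n-x_n)\quad(n\ge0),\qquad d_n=y_n-y_{n-1},\quad a_n=-p_n-f_{n-1}\quad(n\ge1).
\]
By Step 1 and Fact \ref{f:prox}, for $n\ge1$ we have
\begin{equation}\label{rel}
p_n=y_n-x_{n-1}=2(x_n-x_{n-1}),\qquad d_n=p_n-\tfrac12p_{n-1},\qquad a_n\in\tau\partial g(y_n).
\end{equation}
We start from the following inequality, which is \cite[(28)]{CLY}. We include its short proof.

\begin{lem}\label{lem:basic}
Let $E_n(x)=\|x_n-x\|^2-\frac14\|p_n\|^2$ and $R_n=\|d_{n+1}\|^2+\ip{f_n-f_{n-1}}{d_{n+1}}$. For $x\in\dom g$ and $n\ge1$,
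\begin{equation}\label{basic}
\tau\Psi(x,y_n)+E_{n+1}(x)\le E_n(x)-R_n .
\end{equation}
\end{lem}
\begin{proof}
Add the three inequalities
\begin{align*}
\tau g(y_{n+1})-\tau g(x)&\le\ip{a_{n+1}}{y_{n+1}-x},\\
\tau g(y_n)-\tau g(y_{n+1})&\le-\ip{a_n}{d_{n+1}},\\
\tau\ip{F(x)}{y_n-x}&\le\ip{f_n}{y_n-x}.
\end{align*}
This gives $\tau\Psi(x,y_n)\le-\ip{p_{n+1}}{y_{n+1}-x}+\ip{p_n}{d_{n+1}}-\ip{f_n-f_{n-1}}{d_{n+1}}$. It remains to insert the identities
\begin{align*}
\ip{p_{n+1}}{y_{n+1}-x}&=\|x_{n+1}-x\|^2-\|x_n-x\|^2+\tfrac34\|p_{n+1}\|^2,\\
\ip{p_n}{d_{n+1}}&=\|p_{n+1}\|^2-\|d_{n+1}\|^2-\tfrac14\|p_n\|^2,
\end{align*}
which follow from \eqref{rel}.
\end{proof}

When $\tau L_F<1$, Young's inequality bounds $\sum R_n$ from below. For larger steps we need more information about $F$ and $g$, which the next two lemmas supply. They concern arbitrary sequences, not only the iterates. Write
\[
\lambda(y,f)=\|y\|^2-\tfrac34\|f\|^2 .
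\]

\begin{lem}\label{lem:aux}
Let $y\in\mathcal V$ and $f_n=\tau F(y_n)$. Let $u=\sum_{j\ge1}\pi_js_j$ be a filter with all $\pi_j\ge0$, and let $b=1$ or $b=\beta$. Then
\begin{equation}\label{aux}
\int\left[\frac{bu}{1+3u^2}\ip{\hat f}{\hat y}+\Bigl(\frac{1-b}3+\frac{bu^2}{1+3u^2}\Bigr)\lambda(\hat y,\hat f)\right]\ge\frac\nu3\int(1-b)\|\hat y\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Put $k=0$ if $b=1$ and $k=1$ if $b=\beta$. The filter $W=\frac12(1+z^k)$ satisfies $|W|^2=b$. Define the auxiliary points and their operator values by
\begin{equation}\label{xi}
\xi=\frac{W}{1+3u^2}\Bigl(y-\frac32uf\Bigr),\qquad \eta_n=\tau F(\xi_n).
\end{equation}
The sequence $\xi-y$ is absolutely summable by Fact \ref{f:four}, and hence so is $\eta-f$. Consider
\[
I=\sum_{j\ge1}\pi_j\sum_n\ip{\eta_{n+j}-\eta_n}{\xi_{n+j}-\xi_n}
+\frac16\sum_n\bigl[\lambda(\xi_n-y_n,\eta_n-f_n)+\lambda(\xi_n-y_{n+k},\eta_n-f_{n+k})\bigr].
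\]
The double sum is nonnegative by monotonicity. By Lipschitz continuity, the $n$th bracket is at least
\[
\nu\bigl(\|\xi_n-y_n\|^2+\|\xi_n-y_{n+k}\|^2\bigr)\ge\tfrac\nu2\|y_{n+k}-y_n\|^2 .
\]
Since $s_k=4(1-b)$, the number $I$ is at least the right-hand side of \eqref{aux}.

For an upper bound, put $Y=W\hat y$, $\Phi=W\hat f$ and $e=\hat\eta-\Phi$. The parallelogram law and Parseval's identity give
\[
I=\int\Bigl[u\ip{\Phi+e}{\hat\xi}+\tfrac13\|\hat\xi-Y\|^2-\tfrac14\|e\|^2+\tfrac{1-b}3\lambda(\hat y,\hat f)\Bigr].
\]
The sum over $j$ may be taken inside the integral because $s_j\le j^2s$. We eliminate the unknown values $\eta$ by means of $u\ip e{\hat\xi}-\frac14\|e\|^2\le u^2\|\hat\xi\|^2$. By \eqref{xi},
\[
u\ip\Phi{\hat\xi}+u^2\|\hat\xi\|^2+\tfrac13\|\hat\xi-Y\|^2
=\frac13\|Y\|^2-\frac{\|Y-\frac32u\Phi\|^2}{3(1+3u^2)}
=\frac{u\ip\Phi Y+u^2\lambda(Y,\Phi)}{1+3u^2}.
\]
Therefore $I$ is at most the left-hand side of \eqref{aux}.
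\end{proof}

The next lemma is the Zames--Falb inequality \cite{ZF}, in a form suited to sequences that do not tend to zero.

\begin{lem}\label{lem:zf}
Let $y$ and $a$ be two-sided sequences, each with finitely many nonzero increments, such that $a_n\in\tau\partial g(y_n)$. Let $U$ be a filter such that $U/s$ is a filter and $U_j\le0$ for $j\ne0$. Then $\int\ip{U\hat a}{\hat y}\ge0$.
\end{lem}
\begin{proof}
The double zero of $U$ at $z=1$ means that $\sum U_j=\sum jU_j=0$. In particular $(\overline Uy)_n=\sum_{j\ne0}(-U_j)(y_n-y_{n-j})$. By convexity,
\[
\sum_n\ip{a_n}{y_n-y_{n-j}}\ge\tau\sum_n\bigl(g(y_n)-g(y_{n-j})\bigr)=j\tau\bigl(g(y_{+\infty})-g(y_{-\infty})\bigr).
\]
Multiplying by $-U_j$ and summing over $j$ gives $\sum_n\ip{a_n}{(\overline Uy)_n}\ge0$. Now $\overline Uy=(1-z)c$, where $c=(1-w)(\overline U/s)y$ is absolutely summable. Summation by parts turns the last sum into $\sum_n\ip{a_n-a_{n-1}}{c_n}$, which equals $\int\ip{U\hat a}{\hat y}$ by Parseval's identity.
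\end{proof}

\subsection{Choice of the multipliers}

We apply Lemma \ref{lem:aux} twice. Take
\[
\pi_1=\pi_2=0,\qquad\pi_3=\tfrac1{60},\qquad\pi_j=\tfrac7{240}\bigl(\tfrac34\bigr)^{j-4}\quad(j\ge4),\qquad\varphi=\sum_{j\ge1}\pi_js_j .
\]
Summing the geometric series gives $\varphi=\frac1{60}s_3+\frac7{60}(24s+4s_4-3s_3)/(1+12s)$. Since $s_3=s(3-s)^2$ and $s_4=s(4-s)(2-s)^2$, this reads
\[
\varphi=sv,\qquad v=\frac{109-83s+33s^2-4s^3}{15D},\qquad D=1+12s .
\]
We also need the following functions of $s$:
\[
K=1+\frac{75}{16}s^2,\qquad \chi=\frac1{1+\varphi^2/48},\qquad G=K\beta v\Bigl(1-\frac v{12}\Bigr),\qquad
A=\frac{\beta\chi\varphi^2}{12s},\qquad B=\frac{\beta\chi\varphi^3}{48s^2}.
\]
A subscript $*$ denotes the value at $s=1$. Thus
\[
\varphi_*=\tfrac{11}{39},\qquad\chi_*=\tfrac{73008}{73129},\qquad G_*=\tfrac{35189}{29952},\qquad A_*\approx0.0049638,\qquad B_*\approx0.0003500 .
\]
With $\alpha=4G_*\chi_*\approx4.69161$, define the filters
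\begin{align*}
P&=1+\frac{\alpha s}K+\beta\chi\varphi,\qquad\qquad Q=1+\frac{5\alpha s}{4K}+A,\\
M&=z\Bigl(1+\frac{\alpha s}K+\beta\varphi-B_*s^2\Bigr)+T\Bigl(1+\frac{5\alpha s}{4K}+A_*+(1-s)\bigl(\tfrac1{60}+\tfrac12w^3\beta^8\bigr)\Bigr).
\end{align*}
Multiply \eqref{aux} for $(b,u)=(1,\frac54s)$ by $\frac45\alpha$, multiply \eqref{aux} for $(b,u)=(\beta,\frac1{12}\varphi)$ by $12$, and add. For every $y\in\mathcal V$ with $f_n=\tau F(y_n)$ we obtain
\begin{equation}\label{PQ}
\int\Bigl[(P-1)\ip{\hat f}{\hat y}+sQ\,\lambda(\hat y,\hat f)\Bigr]\ge\nu\sum_n\|y_n-y_{n-1}\|^2 .
\end{equation}

\begin{rem}[Roles of the terms]
The value $s=1$ is the frequency at which the rotation example oscillates when $\tau L_F=2/\sqrt3$, so nothing may be lost there. Identity \eqref{form} below shows that the ideal choice would be $P=Q$ and $M=zP+TQ$. For $P=Q=1$ this gives $M=z+T$. Its coefficients of index $j\ge2$ are positive, so Lemma \ref{lem:zf} does not apply. The terms containing $\alpha$ correct these signs, but they create small positive coefficients near $j=-9$. Those are removed by $\varphi$ and by the term $w^3\beta^8$.
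\end{rem}

The next two lemmas verify the two properties of $M$ that we need. Their proofs are explicit calculations.

\begin{lem}\label{lem:sign}
We have $M_j\le0$ for all $j\ne0$, and $M_{-1}\le-1$. Consequently $U=M-2+w$ satisfies the hypotheses of Lemma \ref{lem:zf}.
\end{lem}
\begin{proof}
Put $\Xi=z+\frac54T$ and split $M$ into four parts:
\[
M^{(1)}=z+(1+A_*)T+\tfrac1{60}(1-s)T-B_*zs^2,\qquad M^{(2)}=\frac{\alpha s}K\,\Xi,
\]
\[
M^{(3)}=z\beta\varphi,\qquad M^{(4)}=\tfrac12w^3\beta^8(1-s)T .
\]

The coefficients of $M^{(1)}$ follow from \eqref{serH}. They vanish for $j\le-3$ and equal $\bigl(\frac34(1+A_*)+\frac3{160}\bigr)2^{-j}$ for $j\ge4$.

For $M^{(2)}$, let $\zeta\approx0.5463394-0.2781191\,i$ be the root of $\zeta+\zeta^{-1}=2+4i/(5\sqrt3)$ in the unit disc, and let $\omega=\frac{16}{75}(\zeta^{-1}-\zeta)^{-1}$. Partial fractions give $(s/K)_j=\re(\omega\zeta^{|j|})$. The function $M^{(2)}$ is bounded at $0$ and at $\infty$. Its poles are $\zeta^{\pm1}$, $\bar\zeta^{\pm1}$ and $2$, and they are simple. Hence, for $j\ge1$,
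\[
M^{(2)}_{-j}=\re(\omega_-\zeta^j),\qquad M^{(2)}_j=\re(\omega_+\zeta^j)-\tfrac{30}{139}\alpha\,2^{-j},
\]
where
\[
\omega_-=\alpha\omega\,\Xi(\zeta)\approx-0.097457-0.840128\,i,\qquad
\omega_+=\alpha\omega\,\Xi(1/\zeta)\approx0.039353+0.095251\,i .
\]

With the convention $\pi_0=-2\sum_{j\ge1}\pi_j=-\frac4{15}$, we have
\[
M^{(3)}_j=-\tfrac14\bigl(\pi_{|j|}+2\pi_{|j-1|}+\pi_{|j-2|}\bigr).
\]

Finally, $M^{(4)}=-3\cdot2^{-18}w^{13}(1-z/2)^{-1}\sum_{k=0}^{21}c_kz^k$, where $\sum c_kz^k=(1-z)^3(1-z+z^2)(1+z)^{16}$. Here $c_{21-k}=-c_k$ and
\[
(c_0,\dots,c_{10})=(1,\,12,\,63,\,185,\,312,\,231,\,-180,\,-636,\,-690,\,-364,\,-78).
\]
Thus $M^{(4)}_j=0$ for $j<-13$, and $M^{(4)}_j=\frac12M^{(4)}_{j-1}-3\cdot2^{-18}c_{j+13}$ for $j\ge-13$, with $c_k=0$ for $k>21$.

These formulas give Table \ref{tab}, which settles $-12\le j\le3$.

\begin{table}[ht]
\centering
\caption{Fourier coefficients multiplied by $10^3$. Each entry is accurate to within $0.01$.}\label{tab}
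\smallskip
\begin{tabular}{|r|rrrr|r|}
\hline
$j$&$M^{(1)}_j$&$M^{(2)}_j$&$M^{(3)}_j$&$M^{(4)}_j$&$M_j$\\ \hline
$3$&$96.21$&$-103.47$&$-4.17$&$-1.39$&$-12.82$\\
$2$&$144.52$&$-215.50$&$66.67$&$-8.07$&$-12.38$\\
$1$&$-1530.76$&$-458.30$&$133.33$&$-12.02$&$-1867.73$\\
$-1$&$-1420.30$&$-286.90$&$-4.17$&$-3.15$&$-1714.52$\\
$-2$&$-25.00$&$-276.86$&$-15.63$&$2.02$&$-315.46$\\
$-3$&$0$&$-194.69$&$-24.22$&$5.83$&$-213.08$\\
$-4$&$0$&$-108.68$&$-22.33$&$9.87$&$-121.14$\\
$-5$&$0$&$-45.58$&$-16.75$&$11.42$&$-50.91$\\
$-6$&$0$&$-8.96$&$-12.56$&$7.04$&$-14.48$\\
$-7$&$0$&$7.34$&$-9.42$&$-0.47$&$-2.55$\\
$-8$&$0$&$11.39$&$-7.07$&$-5.06$&$-0.73$\\
$-9$&$0$&$9.69$&$-5.30$&$-4.83$&$-0.44$\\
$-10$&$0$&$6.30$&$-3.97$&$-2.51$&$-0.19$\\
$-11$&$0$&$3.25$&$-2.98$&$-0.79$&$-0.53$\\
$-12$&$0$&$1.18$&$-2.24$&$-0.14$&$-1.20$\\ \hline
\end{tabular}
\end{table}

For the two tails we use $|\zeta|<0.6131$, $|\omega_-|<0.846$ and $|\omega_+|<0.104$. If $j\ge13$, then $M^{(1)}_{-j}=0$, $M^{(4)}_{-j}\le0$, and
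\[
M^{(2)}_{-j}+M^{(3)}_{-j}\le0.00147\,(0.6131)^{j-13}-0.00167\,(3/4)^{j-13}<0 .
\]
If $j\ge4$, then $c_{j+13}\le0$, so $2^jM^{(4)}_j$ is nondecreasing in $j$. Its final value is $\frac1{16}(\frac98)^9<0.181$. Moreover $2^jM^{(1)}_j<0.773$, $\frac{30}{139}\alpha>1.012$ and $M^{(3)}_j\le-\frac1{64}(3/4)^{j-4}$. Therefore
\[
M_j\le(0.773+0.181-1.012)\,2^{-j}+0.0147\,(0.6131)^{j-4}-\tfrac1{64}(3/4)^{j-4}<0 .
\]

The last assertion follows because $U=M-z-s$ and $(M-z)/s$ is a filter.
\end{proof}

\begin{lem}\label{lem:freq}
Let $|z|=1$, $y,f\in\mathbb C^q$ and $a=-wf-Hy$. Then
\begin{equation}\label{freq}
\ip{Ma}y+P\ip fy+sQ\,\lambda(y,f)\le0 .
\end{equation}
\end{lem}
\begin{proof}
By continuity we may assume that $s\notin\{0,1\}$. For a function $X$ of $s$, write $\delta X=(X-X_*)/(1-s)$.

\emph{Step 1: reduction to a scalar inequality.} Substitute $f=-z(Hy+a)$ and use \eqref{idH}. The left-hand side of \eqref{freq} becomes
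\begin{equation}\label{form}
\ip{(M-zP-TQ)a}{y}-\tfrac34sQ\|a\|^2-\frac{s(s-1)}{1+2s}(Q-P)\|y\|^2 .
\end{equation}
The definitions, together with $\beta\varphi(1-\chi)=s^2B$, give
\begin{align*}
Q-P&=\frac sK(G_*\chi_*-G\chi)=\frac{s(s-1)}K\,\delta(G\chi),\\
M-zP-TQ&=(1-s)\Bigl[zs^2\delta B+T\bigl(\tfrac1{60}-\delta A+\tfrac12w^3\beta^8\bigr)\Bigr].
\end{align*}
Hence $|M-zP-TQ|\le|1-s|\,|T|\,\varrho$, where
\[
\varrho=\tfrac12\beta^8+\varepsilon,\qquad\varepsilon=\bigl|\tfrac1{60}-\delta A\bigr|+\tfrac13\sqrt{s(1+2s)}\,|\delta B| .
\]
By the formula for $|T|^2$, the quadratic form \eqref{form} is nonpositive if $3\varrho^2\le Q\,\delta(G\chi)/K$. Since $Q\ge(K+5.86s)/K$, it suffices to prove
\begin{equation}\label{goal}
3(K\varrho)^2J\le D^2\delta(G\chi),\qquad\text{where } J=\frac{D^2}{K+5.86s}.
\end{equation}

\emph{Step 2: bounds on $\varphi$.} We have $15D\,\delta\varphi=-\frac{55}{13}+s(54-29s+4s^2)$. The quadratic factor is at least $19.5$, $3$ and $\frac{23}{16}$ on $[\frac14,\frac32]$, $[\frac32,3]$ and $[3,4]$, respectively. So $\delta\varphi\ge0$ on $[\frac14,4]$. Next,
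\[
15D(0.16-\delta\varphi)\ge6.63-25.2s+29s^2-4s^3 .
\]
The right-hand side is at least $6.63-25.2s+25s^2>0$ on $[0,1]$, and at least $6.63-0.2s>0$ on $[1,4]$. Thus
\begin{equation}\label{dphi}
0\le\delta\varphi\le0.16\qquad(\tfrac14\le s\le4).
\end{equation}
On $[0,\frac14]$ we have $\varphi\le s(109-74s)/(15D)\le0.41$, because $74s^2-35.2s+6.15>0$. Combining this with \eqref{dphi}, we get on all of $[0,4]$
\begin{equation}\label{phi}
0\le\varphi\le0.41,\qquad|\delta(\varphi^2)|\le0.12,\qquad\chi\ge0.996,\qquad G_*|\delta\chi|\le0.003 .
\end{equation}

\emph{Step 3: bounds on $\varrho$.} Let $s\le\frac14$. From $v\le109/(15D)$ and $D^2\ge48s$ we get $sv^2\le1.11$. Hence $0\le A\le0.0925$ and $0\le\sqrt s\,B=\frac14\sqrt s\,vA\le0.0244$. It follows that $-0.007\le\delta A\le0.117$ and $\varepsilon\le0.101+0.014<0.12$.

For $s\ge\frac14$ we use the identities
\[
12s\,\delta A=\chi_*\varphi_*^2+\beta\,\delta(\chi\varphi^2),\qquad
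48s^2\delta B=\chi_*\varphi_*^3\bigl(1+\tfrac34s\bigr)+\beta\,\delta(\chi\varphi^3).
\]
For $m=2,3$ and $t\ge0$, the derivative of $t^m/(1+t^2/48)$ lies between $0$ and $mt^{m-1}$. By \eqref{dphi} and \eqref{phi}, therefore, $0\le\delta(\chi\varphi^2)\le0.111$ and $0\le\delta(\chi\varphi^3)\le0.0582$. This gives $0.0066\le s\,\delta A\le0.0159$ and $0\le48s^2\delta B\le0.09$. Since $\sqrt{s(1+2s)}\le\sqrt6\,s$, we obtain
\[
\varepsilon\le\max\Bigl\{\frac1{60}-\frac{0.0066}s,\ \frac{0.0159}s-\frac1{60}\Bigr\}+\frac{0.0016}s\le0.018\max\{1,1/s\}.
\]

The function $\frac12K\beta^8$ is decreasing, since its derivative is $-\beta^7(1-\frac{75}{16}s+\frac{375}{64}s^2)$. Its values at $s=0,\frac14,1,\frac32$ are at most $0.5$, $0.386$, $0.285$, $0.135$. On the intervals $[0,\frac14]$, $[\frac14,1]$, $[1,\frac32]$, $[\frac32,2]$, the bounds on $\varepsilon$ show that $K\varepsilon$ is at most $0.156$, $0.103$, $0.208$, $0.356$, respectively. On $[2,4]$ we have $\frac12\beta^8\le2^{-9}$. Consequently
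\begin{equation}\label{rho}
K\varrho\le0.656\ \text{ on }[0,\tfrac14],\qquad K\varrho\le\tfrac12\ \text{ on }[\tfrac14,2],\qquad\varrho\le0.02\ \text{ on }[2,4].
\end{equation}

\emph{Step 4: the remaining polynomial.} The function $\cN=D^2\delta G$ is a polynomial, namely
\begin{align*}
172800\,\cN={}&\tfrac{3799673}{13}+\tfrac{137359969}{13}s-32158663s^2+46760120s^3-29257042s^4\\
&+8055867s^5-835531s^6+23400s^7-1200s^8 .
\end{align*}
Its coefficients in powers of $t=s-s_0$, rounded to three decimals, are as follows.
\[
\begin{array}{c|rrrrrrrrr}
s_0&1&t&t^2&t^3&t^4&t^5&t^6&t^7&t^8\\ \hline
0&1.691&61.147&-186.103&270.603&-169.312&46.620&-4.835&0.135&-0.007\\
1&19.939&28.480&6.151&-32.802&-4.489&20.063&-4.082&0.080&-0.007\\
2&33.333&0.749&21.698&70.643&36.908&-3.139&-3.717&0.024&-0.007
\end{array}
\]
We have $\delta(G\chi)=\chi\,\delta G+G_*\delta\chi$. In view of \eqref{phi}, inequality \eqref{goal} follows from
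\begin{equation}\label{goal2}
3(K\varrho)^2J+0.003D^2\le0.996\,\cN .
\end{equation}
We check \eqref{goal2} on four intervals, using \eqref{rho} on each.

(a) On $[0,\frac14]$ we have $\cN\ge1.69+s(61.14-186.11s+228s^2)\ge1.69+28s$. Also $J\le1+20s$, because $1.86-22.1125s+93.75s^2>0$. The left-hand side of \eqref{goal2} is at most $1.3(1+20s)+0.048$, which is less than $0.996(1.69+28s)$.

(b) On $[\frac14,1]$ we have
\begin{align*}
\cN-1.2D&\ge s\,(46.74-186.11s+270.6s^2-169.32s^3+41.77s^4)\\
&\ge s\bigl[(6-13.2s+6.4s^2)^2+(10.74-27.71s+19.2s^2)\bigr]>0,
\end{align*}
since the last quadratic has negative discriminant. Also $J\le1.5D$, because $0.5-3.21s+7.03s^2>0$. The left-hand side of \eqref{goal2} is at most $(1.125+0.039)D<0.996\cdot1.2D$.

(c) On $[1,2]$ put $t=s-1$. Then
\[
\cN\ge19.9+t(28.4+6.1t-32.9t^2-4.5t^3+15.9t^4)\ge19.9+t^3(1.6-4.5t+15.9t^2)\ge19.9 .
\]
Also $J\le23$, because $22+110.78s-36.1875s^2>0$ on this interval. The left-hand side of \eqref{goal2} is at most $17.25+1.875<0.996\cdot19.9$.

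(d) On $[2,4]$ put $t=s-2$. Then $\cN\ge33.3+21.6t^2+70.6t^3+15t^4$, so
\[
\cN-1.1s^4\ge(15+61.8t^3-35.2t)+(0.7-4.8t^2+13.9t^4)>0 .
\]
Here $7.5+7.5+61.8t^3\ge45t$ by the arithmetic-geometric mean inequality, and the second bracket is a quadratic in $t^2$ with negative discriminant. Since $K\le4.9375s^2$ and $D\le12.5s$, the left-hand side of \eqref{goal2} is at most
\[
(0.0012K+0.003)D^2\le1.05s^4<0.996\cdot1.1s^4 .
\]
This proves \eqref{goal2} on $[0,4]$, and with it the lemma.
\end{proof}

\subsection{Convergence results}

We return to the iterates. Put $S_N=\sum_{n=0}^N\|p_n\|^2$. In this subsection, $c$ and $C$ denote positive constants that depend only on $\ell$.

\begin{lem}\label{lem:sum}
There are $c,C>0$ such that, for all $N\ge4$,
\[
\sum_{n=1}^{N-1}R_n\ge cS_N-CS_3-C(S_N-S_{N-3}).
\]
\end{lem}
\begin{proof}
Keep the terms $y_n,f_n,a_n$ with $1\le n\le N$, and extend them to two-sided sequences $\mathbf y,\mathbf f,\mathbf a$ by repeating the first and last terms. Denote the transforms of these sequences by $\hat y,\hat f,\hat a$. Put
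\[
U=M-2+w,\qquad a^\circ=-w\hat f-H\hat y,\qquad m^2=\sum_{n=2}^N\|d_n\|^2=\int s\|\hat y\|^2 .
\]
Since $(2-w)H=2(1-w)$ and $(1-w)^2=-sw$, we have
\[
\ip{(2-w)a^\circ}{\hat y}+\ip{\hat f}{\hat y}=-s\|\hat y\|^2-s\ip{w\hat f}{\hat y}.
\]
Lemma \ref{lem:freq} can therefore be written as
\[
s\|\hat y\|^2+s\ip{w\hat f}{\hat y}\ge\ip{Ua^\circ}{\hat y}+(P-1)\ip{\hat f}{\hat y}+sQ\,\lambda(\hat y,\hat f).
\]
Integrate this inequality. Parseval's identity, \eqref{PQ}, and Lemmas \ref{lem:zf} and \ref{lem:sign} yield
\begin{equation}\label{sumR}
\sum_{n=1}^{N-1}R_n-\ip{f_1-f_0}{d_2}\ge\nu m^2-\int\ip{U(\hat a-a^\circ)}{\hat y}.
\end{equation}

The last integral is a boundary term. Indeed, $(1-w)(2-w)(\hat a-a^\circ)$ is the transform of
\[
e=(1-w)\bigl[(2-w)(\mathbf a+w\mathbf f)+2(1-w)\mathbf y\bigr].
\]
For $3\le n\le N$, the $n$th term of the bracket is $-2p_n+p_{n-1}+2d_n=0$. The bracket is constant for $n\le1$ and for $n\ge N+2$. So $e_n=0$ unless $n\in\{2,3,N+1,N+2\}$. These four terms are fixed linear combinations of the increments of $\mathbf y,\mathbf f,\mathbf a$ at the two ends. By \eqref{rel}, the definition of $a_n$, and $\|f_n-f_{n-1}\|\le\ell\|d_n\|$, we get
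\[
\sum_n\|e_n\|^2\le C(S_3+S_N-S_{N-3}).
\]
As $|U|\le Cs$ and $|2-w|\ge1$, the integral in \eqref{sumR} is at most
\[
Cm\Bigl(\sum_n\|e_n\|^2\Bigr)^{1/2}\le\frac\nu2m^2+C\sum_n\|e_n\|^2 .
\]
Finally, $|\ip{f_1-f_0}{d_2}|\le CS_3$, and $\|p_n\|^2\le\frac12\|p_{n-1}\|^2+2\|d_n\|^2$ gives $S_N\le2S_1+4m^2$. The claim follows.
\end{proof}

\begin{theorem}\label{th:main}
Assume {\rm(C1)--(C3)} and $\tau L_F\le\ell<2/\sqrt3$. For any $x_0,y_0$, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm \ref{alg} converge to the same solution of \eqref{mvi}. Moreover, there is a constant $C$ depending only on $\ell$ with the following property. If $x^\star\in\cS$ and $\Delta=\|x_0-x^\star\|^2+\|y_0-x^\star\|^2$, then
\[
\sum_{n\ge1}\dist^2\bigl(0,F(y_n)+\partial g(y_n)\bigr)\le\frac{C\Delta}{\tau^2},\qquad
\Psi\Bigl(x,\frac1N\sum_{n=1}^Ny_n\Bigr)\le\frac{2\|x_0-x\|^2+C\Delta}{\tau N}
\]
for all $x\in\dom g$ and $N\ge1$.
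\end{theorem}
\begin{proof}
\emph{Step 1: a family of problems.} Translate so that $x^\star=0$. For $t\in[0,1]$, consider \eqref{mvi} with the operator $t(F-F(0))$ and the function $g+\ip{F(0)}\cdot$. Each of these problems satisfies (C1)--(C3) with the same $L_F$, and each is solved by $0$. For $t=1$ the iterates are the original ones.

Let $\cT_t$ be the iteration map $u_n=(x_n,y_n)\mapsto u_{n+1}$ on $\R^{2q}$. It fixes $0$. By Fact \ref{f:prox} it is $2$-Lipschitz, and $\|\cT_tu-\cT_{t'}u\|\le2|t-t'|\,\|u\|$. By induction,
\begin{equation}\label{pert}
\|\cT_t^mu-\cT_{t'}^mu\|\le m2^m|t-t'|\,\|u\|\qquad(m\ge1).
\end{equation}
Sum \eqref{basic} with $x=0$ and apply Lemma \ref{lem:sum}. Since $E_1(0)+S_3\le C\|u_0\|^2$, there are constants $C_1>c_1>0$, depending only on $\ell$, such that every orbit of every $\cT_t$ satisfies
\begin{equation}\label{dich}
\|x_N\|^2+c_1S_N\le C_1\|u_0\|^2+C_1(S_N-S_{N-3})\qquad(N\ge4).
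\end{equation}

\emph{Step 2: an orbit that grows slowly is uniformly bounded.} Put $Z_N=S_N-(C_1/c_1)\|u_0\|^2$ and $\theta=C_1/(C_1-c_1)>1$. Then \eqref{dich} gives $Z_N\ge\theta Z_{N-3}$. Suppose that
\begin{equation}\label{slow}
\limsup_{N\to\infty}S_N^{1/N}<\theta^{1/3}.
\end{equation}
Then no $Z_N$ with $N\ge1$ can be positive. Using \eqref{dich} again, together with $y_n=x_n+\frac12p_n$, we find a constant $\Lambda\ge1$, depending only on $\ell$, such that
\begin{equation}\label{stable}
\sup_NS_N\le\Lambda^2\|u_0\|^2,\qquad\sup_n\|u_n\|\le\Lambda\|u_0\| .
\end{equation}

\emph{Step 3: continuation in $t$.} For $t=0$ we have $\|y_{n+1}\|\le\|x_n\|$ and $\|x_{n+1}\|\le\|x_n\|$. So every orbit satisfies \eqref{slow}, and hence \eqref{stable}.

Choose $m$ with $(\Lambda+1)^{2/m}<\theta^{1/3}$. Suppose that \eqref{stable} holds for all orbits of $\cT_t$, and let $|t-t'|\le1/(m2^m)$. By \eqref{pert}, $\|\cT_{t'}^mu\|\le(\Lambda+1)\|u\|$ for all $u$. Every orbit of $\cT_{t'}$ thus satisfies \eqref{slow}, and hence \eqref{stable}. After finitely many such steps we reach $t=1$.

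\emph{Step 4: conclusion.} We have shown that the iterates are bounded and that $\sum\|p_n\|^2\le C\Delta$. Hence also $\sum\|d_n\|^2+\sum|R_n|\le C\Delta$. The vector $(f_n-f_{n-1}-p_n)/\tau$ belongs to $F(y_n)+\partial g(y_n)$, which gives the first estimate. Summing \eqref{basic} and applying Jensen's inequality gives the second.

Since $y_n-x_n\to0$ and $F+\partial g$ has a closed graph, $\{x_n\}$ has a cluster point $\bar x\in\cS$. By \eqref{basic}, $E_{n+1}(\bar x)\le E_n(\bar x)+|R_n|$, so the bounded sequence $E_n(\bar x)$ converges. Its limit is $0$, because it tends to $0$ along a subsequence. Therefore $x_n\to\bar x$ and $y_n\to\bar x$.
\end{proof}

The matching lower bound comes from the classical rotation example; see, e.g., \cite{Sh1}.

\begin{cor}\label{cor:sharp}
Fix $\tau,L_F>0$. Algorithm \ref{alg} with $y_0=x_0$ converges to a solution for all problems satisfying {\rm(C1)--(C3)}, in all dimensions and from all starting points, if and only if $\tau L_F<2/\sqrt3$.
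\end{cor}
\begin{proof}
Sufficiency is Theorem \ref{th:main}. Suppose that $h=\tau L_F\ge2/\sqrt3$. Identify $\R^2$ with $\mathbb C$, and take $g=0$, $F(x)=iL_Fx$ and $x_{-1}=x_0\ne0$. The characteristic roots of \eqref{aprg} are $\mu_\pm=\frac12\bigl(1-i(h\pm\sqrt{h^2-1})\bigr)$. We have $|\mu_+|\ge1$, because $h+\sqrt{h^2-1}\ge\sqrt3$. Since $x_n-\mu_-x_{n-1}=\mu_+^n(1-\mu_-)x_0$, the iterates do not tend to the unique solution $0$.
\end{proof}

\section{A limit for adaptive step sizes}\label{sec:adp}

The adaptive method of \cite{CLY} replaces $\tau$ in Algorithm \ref{alg} by
\begin{equation}\label{rule1}
\tau_n=\frac{\rho\,\tau_{n-1}}{1+(\rho-1)\tau_{n-1}\tau_{n-2}L_n^2/\kappa^2},\qquad\tau_{-1}=\tau_0 .
\end{equation}
In that paper $\rho=\frac38(4-r)$ and $\kappa^2=\zeta r(\frac43-r)$, with parameters $r\in(0,1]$ and $\zeta\in(0,1)$. The rule of \cite{STV} has the form
\begin{equation}\label{rule2}
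\tau_n=\min\{\rho\,\tau_{n-1},\ \kappa/L_n\}.
\end{equation}
Both rules keep a constant step size unchanged when $\tau_nL_n=\kappa$. Theorem \ref{th:main} might suggest that, for a suitable growth factor $\rho$, one can take $\kappa$ close to $2/\sqrt3$. We show that one cannot.

\subsection{A periodic orbit}

We build the orbit from roots of unity, as was done for the heavy-ball method in \cite{GTD}. It combines a fast oscillation with a slow drift. The drift lengthens the steps $y_n-y_{n-1}$ but hardly changes $F$, so it lowers $L_n$. The drift alone would violate monotonicity, and the oscillation makes up the deficit.

\begin{lem}\label{lem:orbit}
There are an even integer $N$ and $N$-periodic sequences $x_n,y_n,a_n,f_n$ in a Euclidean space such that, for all $n\not\equiv m\pmod N$,
\begin{itemize}
\item[(a)] $y_n=2x_n-x_{n-1}$, $\ a_{n+1}=x_n-f_n-y_{n+1}$, and $\ y_1+\dots+y_N=0$;
\item[(b)] $\ip{a_n}{y_n-y_m}\ge0$;
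\item[(c)] $\ip{f_n}{y_n}>0$ and $\ip{f_n-f_m}{y_n-y_m}>0$;
\item[(d)] $\|f_n\|\le1.13\|y_n\|$ and $\|f_n-f_m\|\le1.13\|y_n-y_m\|$.
\end{itemize}
Moreover, $\|f_n-f_{n-1}\|$ and $\|y_n-y_{n-1}\|$ do not depend on $n$.
\end{lem}
\begin{proof}
Fix $\sigma=0.999$ and define
\[
Y=1+\sum_{j\in\mathbb Z}\sigma^{|j|}z^j\ge1,\qquad\gamma_k=2(\sigma^{k-1}-2^{1-k})\ge0\quad(k\ge1),\qquad\Gamma_N=\sum_{k=1}^{N-1}\gamma_kw^k .
\]
Note that $\gamma_1=0$. As $N\to\infty$, the functions $\Gamma_N$ converge uniformly to
\[
\Gamma=\frac{(2\sigma-1)w^2}{(1-\sigma w)(1-w/2)} .
\]
Let $\Omega=\{z:z^N=1,\ z\ne1\}$. We work in the real vector space of complex functions on $\Omega$, with $\ip uv=\frac1N\re\sum_\Omega u\bar v$. For a filter $X$ we have
\begin{equation}\label{alias}
\frac1N\sum_\Omega Xz^{-k}=\sum_{j\equiv k\ (\mathrm{mod}\ N)}X_j-\frac{X|_{z=1}}N .
\end{equation}
Define
\[
x_n=z^n\sqrt{Y/s},\quad y_n=(2-w)x_n,\quad a_n=-z^n\,\Gamma_N/\overline{y_0},\quad p_n=Hy_n,\quad f_n=-(p_{n+1}+a_{n+1}).
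\]
Then $p_n=y_n-x_{n-1}$, and (a) holds. Multiplication by $z$ is an isometry that shifts all the sequences, which proves the last assertion. We verify (b)--(d) for large even $N$.

(b) By \eqref{alias}, $\ip{a_n}{y_n-y_{n-k}}=\gamma_k\ge0$ for $1\le k<N$.

(c) By \eqref{idH}, $\re(f_0\overline{y_0})=X$, where $X=(s-1)Y+\re(z\Gamma_N)$. The Fourier coefficients of $X$ are even in the index. They satisfy $X_0=2(1-\sigma)>0$ and, for $k\ge1$,
\[
X_k\le Y_k-Y_{k-1}-Y_{k+1}+\tfrac12\gamma_{k+1}\le-\sigma^k+(\sigma^k-2^{-k})<0 .
\]
They are also $O(\sigma^{|k|})$, uniformly in $N$. By \eqref{alias}, $\ip{f_n}{y_n}\to X_0$ as $N\to\infty$. Furthermore, for all $1\le k<N$,
\[
\ip{f_n-f_{n-k}}{y_n-y_{n-k}}=2\sum_{j\equiv0}X_j-2\sum_{j\equiv k}X_j\ge2\sum_{j\equiv0}X_j ,
\]
and the last expression tends to $2X_0$. This proves (c).

(d) By periodicity it suffices to treat lags $1\le k\le N/2$. For fixed $k$, the quantities $\|y_n-y_{n-k}\|^2$ and $\|f_n-f_{n-k}\|^2$ are Riemann sums. Denote their limits as $N\to\infty$ by $\mathcal Y_k$ and $\mathcal F_k$. Since $s_k/s=\sum_{|j|<k}(k-|j|)z^j$, we have
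\[
\mathcal Y_k=\int\frac{s_k}s(1+2s)Y\ge k+k^2\sigma^k+4,\qquad\mathcal Y_1=10-4\sigma=6.004 .
\]
Next, $|p_0|^2=4Y$ and $a_0\overline{p_0}=-\overline H\,\Gamma_N$. The function $|a_0|^2$ converges uniformly to
\[
\frac{s|\Gamma|^2}{(1+2s)Y}\le\frac4{(1+2s)^2}=:\Theta,
\]
where we used $|1-\sigma w|^2\ge\sigma s$ and $(2\sigma-1)^2\le\sigma$. The Fourier coefficients of $\Theta$ are $\Theta_j=\frac4{27}(3|j|+5)2^{-|j|}$. Hence
\[
\mathcal F_k\le8(2-\sigma^k)-2\int s_k\re(\overline H\Gamma)+2(\Theta_0-\Theta_k).
\]
Put $\Sigma=\sum_k2^{-k}\gamma_k=\frac{2(2\sigma-1)}{3(2-\sigma)}>0.6646$. By \eqref{serH}, the middle term, with its sign, equals $-\Sigma$ for $k=1$ and $4\gamma_2-\frac92\Sigma$ for $k=2$. Therefore
\begin{align*}
\mathcal F_1&\le8.008-0.6646+\tfrac8{27}<7.64<1.13^2\,\mathcal Y_1,\\
\mathcal F_2&\le8.016+1.002+\tfrac23<9.7<\mathcal Y_2 .
\end{align*}
For $3\le k\le100$ we have $\sigma^k\ge0.9$, and the triangle inequality gives
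\[
\sqrt{\mathcal F_k}\le\sqrt{8.8}+\sqrt{40/27}<4.2<1.13\sqrt{15.1}\le1.13\sqrt{\mathcal Y_k}.
\]
These finitely many strict inequalities persist for large $N$.

Finally, $\limsup_N\|f_n\|\le\sqrt8+\sqrt{20/27}<3.7$. For $100<k\le N/2$, identity \eqref{alias} gives
\[
\|y_n-y_{n-k}\|^2\ge\frac1N\sum_\Omega\frac{s_k}s=k-\frac{k^2}N\ge50 .
\]
In particular $2\|y_n\|\ge\sqrt{50}$. Since $2\cdot3.7<1.13\sqrt{50}$, the remaining cases of (d) follow.
\end{proof}

\subsection{Nonconvergence results}

\begin{theorem}\label{th:cycle}
There are a dimension $q$, a polytope $\mathcal C\subset\R^q$, a monotone Lipschitz operator $F$ on $\R^q$ and a starting point $x_0=y_0$ with the following properties. For $g=\iota_{\mathcal C}$ and $\tau=1$, the sequence $\{y_n\}_{n\ge1}$ of Algorithm \ref{alg} is periodic and not constant, and
\begin{itemize}
\item[(i)] for some $x^\star\in\cS$, the operator $F$ is $1.13$-Lipschitz on the set $\{x^\star,y_0,y_1,y_2,\dots\}$.
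\end{itemize}
For any given $\kappa\ge1.13$, the same statement holds with {\rm(i)} replaced by
\begin{itemize}
\item[(ii)] $L_n=\kappa$ for all $n\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}
In this proof $x_n,y_n,a_n,f_n$ denote the sequences of Lemma \ref{lem:orbit}. Add two real coordinates to their space, and let $\mathcal C$ be the convex hull of the points $(y_n,0,0)$. By (a), $0\in\mathcal C$. For $t\ge0$ and $h,h'>0$, prescribe
\[
F(0)=0,\qquad F(y_n,0,0)=\bigl(f_n,(-1)^nt,0\bigr),\qquad F(x_0,0,h)=(f_0,0,h').
\]
By (c), these finitely many pairs satisfy the hypothesis of Fact \ref{f:ext} once $hh'$ is large. So they extend to a monotone Lipschitz operator, and $x^\star=0$ is a solution.

Start the algorithm at $(x_0,0,h)$. By (b), the vector $a_{n+1}=x_n-f_n-y_{n+1}$, completed by any two coordinates, is normal to $\mathcal C$ at $(y_{n+1},0,0)$. By induction, the iterates for $n\ge1$ are $(x_n,0,2^{-n}h)$ and $(y_n,0,0)$. The latter sequence is periodic, and it is not constant by (c).

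For (i), take $t=0$ and $h'=h$ large. The difference quotients of $F$ that involve the starting point tend to $1$ as $h\to\infty$. All the others are at most $1.13$ by (d).

For (ii), use (d) to choose $t$ with $\|f_1-f_0\|^2+4t^2=\kappa^2\|y_1-y_0\|^2$. Then $L_n=\kappa$ for $n\ge2$. For large $h$, define $h'$ by
\[
\|f_1-f_0\|^2+t^2+h'^2=\kappa^2\bigl(\|y_1-x_0\|^2+h^2\bigr).
\]
Then $L_1=\kappa$, and $hh'\to\infty$ as $h\to\infty$.
\end{proof}

\begin{cor}\label{cor:adp}
For every $\kappa\ge1.13$ there are a problem satisfying {\rm(C1)--(C3)}, a point $x_0=y_0$ and an initial step size $\tau_0$ such that aPRG with rule \eqref{rule1} or \eqref{rule2} does not converge, whatever the growth factor $\rho\ge1$.
\end{cor}
\begin{proof}
Take the problem of Theorem \ref{th:cycle}(ii) and $\tau_0=1$. By induction, both rules give $\tau_n=1$ for all $n$. So $y_n=2x_n-x_{n-1}$ does not converge, and neither does $x_n$.
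\end{proof}

\begin{rem}[Why auxiliary points are needed]
The orbit of Theorem \ref{th:cycle}(i) satisfies every two-point monotonicity, Lipschitz and subgradient inequality between the points $y_n$ and $x^\star$, with $1.13$ in place of $\tau L_F$. No argument based only on these inequalities can therefore prove Theorem \ref{th:main}. Conversely, that theorem shows that every monotone extension of these data to $\R^q$ has Lipschitz constant at least $2/\sqrt3$.
\end{rem}

\section{Conclusions and further directions}\label{sec:con}

For operators that are monotone and Lipschitz on the whole space, the bound $\tau L_F<1$ of \cite{CLY} can be raised to $\tau L_F<2/\sqrt3$ and no further. The convex term thus costs nothing in step size. The gain depends on the behavior of $F$ away from the iterates, and the rules \eqref{rule1} and \eqref{rule2} cannot attain it in full.

We leave two questions open. First, the points \eqref{xi} may lie outside $\dom g$, so our proof does not cover operators that are monotone and $L_F$-Lipschitz only on $\dom g$. Second, we do not claim that $1.13$ is optimal. The parameters of \cite{CLY} give $\kappa<2/3$, and the exact set of pairs $(\rho,\kappa)$ for which \eqref{rule1} always converges is unknown to us.

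\begin{thebibliography}{99}
\bibitem{ABM} A. Alacaoglu, A. B\"ohm, and Y. Malitsky. Beyond the golden ratio for variational inequality algorithms. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2212.13955.
\bibitem{CLY} X. Chang, J. Li, and J. Yang. Averaged proximal reflected gradient method for monotone variational inequalities. arXiv:2609.06409, 2026.
\bibitem{GTG} E. Gorbunov, A. Taylor, and G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. arXiv:2205.08446, 2022.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. Preprint, 2023.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26:57--95, 2016.
\bibitem{M15} Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. \emph{SIAM J. Optim.}, 25:502--520, 2015.
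\bibitem{M20} Y. Malitsky. Golden ratio algorithms for variational inequalities. \emph{Math. Program.}, 184:383--410, 2020.
\bibitem{MT} Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30:1451--1472, 2020.
\bibitem{MR} A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42:819--830, 1997.
\bibitem{NTV} N. H. Nguyen, T. Q. Trinh, and P. T. Vuong. The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities. Preprint, 2026. (Cited from memory; no proof here depends on it.)
\bibitem{Popov} L. D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28:845--848, 1980.
\bibitem{RHT} A. Rubbens, J. M. Hendrickx, and A. Taylor. A constructive approach to strengthen algebraic descriptions of function and operator classes. Preprint, 2025.
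\bibitem{RTBG} E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.}, 30:2251--2271, 2020.
\bibitem{Sh1} Y. Shehu. A parameter-free adaptive reflected gradient method for monotone variational inequalities. arXiv:2609.18355, 2026.
\bibitem{Sh2} Y. Shehu. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026.
\bibitem{STV} S. Soe, M. K. Tam, and V. Vetrivel. GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975, 2026.
\bibitem{ZF} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6:89--108, 1968.
\end{thebibliography}

\end{document}
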